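# The optimal error of blind source separation for wide random nonlinear mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Isomura and Toyoizumi showed that a cascade of principal component analysis (PCA) and independent component analysis (ICA) can separate many sources mixed by a random two-layer network. However, it has been unclear how much of its error is unavoidable. We determine the smallest error of any method, including the leading constant, for networks with Gaussian weights, a very wide hidden layer, and a known odd nonlinearity with nonzero linear part. Consider $N_s\to\infty$ bounded sources with a bounded density and nonzero kurtosis, $N_x=N_s^\alpha$ sensors and $N_s^\beta$ samples, where $1<\alpha<\beta$. Let $c_k$ be the squared Hermite coefficients of the nonlinearity. Our first theorem shows that the mean squared error is asymptotically at least

$$\frac{N_s}{N_x}\cdot\frac{\sum_{k>\beta}c_k}{\sum_{k\le\beta}k\,c_k},$$

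even for supervised nonlinear decoders. Our second theorem shows that the PCA–ICA cascade attains this bound when $\alpha<2$ and $\beta<3$. Our third theorem gives a blind method that attains it whenever $\beta$ is not an odd integer, under one further condition on the nonlinearity if $\alpha\ge2$. The optimal error is therefore a staircase in the number of samples, and labels do not lower it to leading order.

## Introduction

Blind source separation (BSS) aims to recover independent hidden causes from observations of their mixtures. For linear mixtures of non-Gaussian sources, PCA followed by ICA solves the problem [1, 2]. For unrestricted nonlinear mixtures, the sources are not identifiable [3].

Isomura and Toyoizumi [4] found that high dimensionality changes this picture. When $N_s$ sources pass through $N_f\gg N_s$ random nonlinear bases, the linear part of the mixture dominates the input covariance, and the linear cascade recovers the sources approximately. Their error has a term of order $N_s/N_f$ and a floor of order $1/N_s$. Their simulations with a Gaussian readout indicate that the number of sensors $N_x$ takes the place of $N_f$ when it is the smaller of the two.

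The cascade treats every nonlinear component as noise. Yet the generative process is noiseless, and these components also carry information about the sources. This raises three questions. (1) How small can the error of an arbitrary decoder be, given a finite record? (2) When is the cascade already optimal? (3) When it is not, can the optimum be reached without observing any source?

Earlier work addresses neighboring questions. Nearly isometric mixtures are approximately identifiable [5]. Finite-sample bounds exist for nonlinear ICA with auxiliary variables [6, 7]. Nonlinear autoencoders can find latent factors that PCA misses in a spiked model [8]. A wide random network is a Gaussian process [9], so our problem is close to the Gaussian process latent variable model [10], for which Li and Wu proposed a spectral estimator based on inverting the kernel entrywise [11]. The closest phenomenon occurs in supervised kernel regression, which learns one more polynomial degree each time the sample size gains a power of the dimension [12, 13]. Those results concern predicting outputs from known inputs. To our knowledge, the optimal error of recovering the sources in the model of [4] has not been determined.

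Here, we answer the three questions for a Gaussian readout and a hidden layer that is much wider than the record is long. Besides the lower bound, the main new ingredient is an answer to the third question. A model fitted to estimated sources absorbs part of their error as a nonlinear change of coordinates, which is a local form of the ambiguity in [3]. We show that the highest learnable degree of the mixture reveals this change of coordinates, and we use it to remove the absorbed error.

## Results

### Generative process and separation error

Following [4], sensory inputs $x\in\mathbb R^{N_x}$ are generated from sources $s\in\mathbb R^{N_s}$ by

$$x=Bf(As+a).\tag{1}$$

We make the following assumptions throughout.

- The entries of $A\in\mathbb R^{N_f\times N_s}$ and $a$ are $\mathcal N[0,1/N_s]$, those of $B\in\mathbb R^{N_x\times N_f}$ are $\mathcal N[0,1/N_f]$, and all are independent.
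- The sources are independent of one another and of the weights. They share a fixed bounded density with bounded support, zero mean and unit variance.
- The function $f$ is fixed, measurable, odd and of polynomial growth. With $\xi$ a unit Gaussian and $\mathrm{He}_k$ the Hermite polynomials, put $c_k=\mathrm E[f(\xi)\mathrm{He}_k(\xi)]^2/k!$. We require $c_1>0$.
- We observe inputs $x_1,\dots,x_T$ generated from independent source vectors $s_1,\dots,s_T$. As $N_s\to\infty$, we have $N_x=N_s^{\alpha+o(1)}$ and $T=N_s^{\beta+o(1)}$ with fixed $\alpha,\beta>1$.

For an isometric readout and unlimited data, the leading-order error calculated in [4] is

$$\frac{N_s}{N_f}\frac{\sum_{k>1}c_k}{c_1}+\frac{3c_3}{c_1N_s}.\tag{2}$$

A *blind* estimator may use the inputs, $f$, the source density and the dimensions, but not $A$, $a$, $B$ or any source vector. Its error is

$$\mathcal E=\min_P\frac1{TN_s}\sum_{i=1}^T|P\hat s_i-s_i|^2,$$

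where $P$ ranges over signed permutations. Probabilities are over the weights and the sources. The constant that governs $\mathcal E$ is

$$\gamma(\beta)=\frac{\sum_{k>\beta}c_k}{\sum_{k\le\beta}k\,c_k}.\tag{3}$$

### A lower bound for all decoders

We first explain (3) heuristically. The degree-$k$ part of a sensor has order $N_s^k$ unknown coefficients, so only degrees below $\beta$ can be learned. The remaining degrees act as noise of variance $\sum_{k>\beta}c_k$. The learned part has squared slope $\sum_{k\le\beta}kc_k/N_s$ along each source. Pooling $N_x$ sensors then suggests the error $\gamma(\beta)N_s/N_x$. The following theorem shows that no decoder does better.

**Theorem 1 (lower bound).** *Suppose either that $N_f\ge TN_x^2$, or that $f$ is continuously differentiable with $f'$ of polynomial growth and $N_f\ge TN_s^c$ for some fixed $c>0$. Fix $\eta\in(0,1)$.*

*(i) Uniformly over estimators $\hat s_1$ that use all inputs, $A$, $a$ and the true sources $s_2,\dots,s_T$,*

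$$\Pr\left[\frac{|\hat s_1-s_1|^2}{N_s}<(1-\eta)\gamma(\beta)\frac{N_s}{N_x}\right]\to0.$$

*(ii) Uniformly over blind estimators, $\Pr[\mathcal E<(1-\eta)\gamma(\beta)N_s/N_x]\to0$.*

All proofs are given in Methods.

### When the linear cascade is optimal

For the upper bounds we add the conditions

$$\alpha<\beta,\qquad \frac{N_f}{N_xT^2}\to\infty,\qquad q_4\ne0,\tag{4}$$

where $q_4$ is the fourth moment of a source minus 3. These conditions imply the hypothesis of Theorem 1.

The cascade we analyze keeps $N_s+1$ principal components, of which one accounts for the offset. It then discards the direction carrying the mean, whitens the rest, and applies the kurtosis-based ICA described in Methods.

**Theorem 2 (linear cascade).** *Assume (4) and $\alpha<2$. The error of the cascade satisfies $(N_x/N_s)\mathcal E\to\gamma(1)$ in probability.*

The limit $\gamma(1)$ is the coefficient of the first term of (2). Because $f$ is odd, $c_2=0$, and so $\gamma(\beta)=\gamma(1)$ for $\beta<3$. In this range, neither nonlinear decoding nor supervision improves the constant found in [4].

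### A blind method attains every step

**Theorem 3 (optimal blind separation).** *Assume (4) and that $\beta$ is not an odd integer. Assume also that $\alpha<2$ or $\mathrm E[f(\xi)^2(\xi^2-1)]\ne0$. Then there is a blind estimator with*

$$\frac{N_x}{N_s}\,\mathcal E\to\gamma(\beta)\quad\text{in probability}.$$

The last condition on $f$ holds for $\tanh v$ and $v^3$. For such functions and $2<\alpha<\beta$, the error is $o(1/N_s)$, so the floor in (2) is not intrinsic to the problem. For $\alpha<2$ and $c_3>0$, the cascade is strictly suboptimal once $\beta>3$.

For two nonlinearities studied in [4], the values of $\gamma(\beta)$ are as follows.

| $f(v)$ | $\beta<3$ | $3<\beta<5$ | $5<\beta<7$ | $7<\beta<9$ |
|---|---|---|---|---|
| $\mathrm{sign}(v)$ | 0.571 | 0.269 | 0.176 | 0.130 |
| $v^3$ | 2/3 | 0 | 0 | 0 |

For the sign function, Theorem 3 applies when $\alpha<2$. In this case $\sum_kc_k\rho^k=(2/\pi)\arcsin\rho$, which gives $\gamma(\beta)\sim1/\beta$ for large $\beta$. Halving the error then requires roughly squaring the number of samples.

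## Discussion

The asymptotic linearization of [4] is the first step of a staircase. Under the assumptions of Theorem 2, discarding the nonlinear components loses nothing until the record has about $N_s^3$ samples. Each degree learned after that point helps in two ways: it leaves the noise in the numerator of (3), and it joins the signal in the denominator. Theorems 1 and 3 also show that, in their common range, an observer without labels is asymptotically as accurate as one with labels.

The results have several limits. They concern records shorter than the hidden layer is wide, and they give no lower bound for unlimited data at fixed $N_f$. The upper bounds need the much larger width in (4). We do not determine the transitions at odd integer $\beta$, or the optimal error for the sign function when $\alpha\ge2$.

Finally, our estimator recovers the sources up to a rotation using kernel evaluations, scalar root finding and linear algebra of polynomial size. Its last step, linear ICA, is analyzed as an exhaustive search, and we make no claim about the running time of that step. Whether a local Hebbian rule can reach the later steps of the staircase remains open.

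## Methods

### Notation and standard facts

Write $d=N_s$, $D=d+1$, $m=N_x$, $p=N_f$, $n=T$ and $\varepsilon=\sqrt{d/m}$. The matrices $S$ and $X$ have rows $s_i$ and $x_i$. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $|\cdot|_F$ the Frobenius norm.

Inequalities between random quantities hold with probability tending to one, simultaneously for all sample indices. The symbol $\delta$ stands for $d^{-c}$, where $c>0$ is a constant that may decrease from line to line. We write $U\prec V$ if $|U|\le d^cV$ for every fixed $c>0$.

For $s\in\mathbb R^d$, write $(s,1)/\sqrt d=r\theta$ with $|\theta|=1$. The $j$th basis is $f(r\,w_j\cdot\theta)$, where the $w_j$ are independent standard Gaussian vectors in $\mathbb R^D$. Put $\mu_k(r)=\mathrm E[f(r\xi)\mathrm{He}_k(\xi)]/\sqrt{k!}$ and $\mu_k=\mu_k(1)$, so that $c_k=\mu_k^2$. For $\rho=\theta\cdot\theta'$,

$$\kappa(r,r',\rho):=\mathrm E_w[f(rw\cdot\theta)f(r'w\cdot\theta')]=\sum_k\mu_k(r)\mu_k(r')\rho^k.$$

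Differentiating the Gaussian density shows that $\mu_k(r)$ and $\kappa(r,r,1)$ are smooth in $r>0$, and that $\kappa$ is smooth for $|\rho|<1$. Hence the sum $\kappa_{>j}$ of the terms with $k>j$ satisfies

$$\kappa_{>j}(r,r',\rho)=\rho^{j+1}\times(\text{a smooth function near }(1,1,0)).\tag{5}$$

Hoeffding's inequality gives

$$r_i-1\prec d^{-1/2},\qquad\rho_{ii'}:=\theta_i\cdot\theta_{i'}\prec d^{-1/2}\quad(i\ne i').\tag{6}$$

For an orthogonal projection $\Pi$ and a positive semidefinite $C$, Cauchy–Schwarz gives

$$\operatorname{tr}(\Pi C)\le\sqrt{\operatorname{rank}\Pi}\;|C|_F.\tag{7}$$

Similar dimension counts underlie lower bounds for kernel methods [14].

The sample second-moment matrix $\hat C$ of $N$ independent $\mathcal N[0,C]$ vectors satisfies [15]

$$\mathrm E|\hat C-C|\lesssim\sqrt{|C|\operatorname{tr}C/N}+\operatorname{tr}C/N.\tag{8}$$

We also use standard concentration inequalities and the Davis–Kahan theorem [16], and the equivalence of moments of Gaussian polynomials of bounded degree.

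### Proof of Theorem 1

Put $\ell=\lfloor\beta\rfloor$, $\sigma^2=\sum_{k>\ell}c_k$, $\mathcal I=\sum_{k\le\ell}kc_k$ and $\gamma=\sigma^2/\mathcal I$. We may assume $\sigma^2>0$.

**Side information.** Write $x=G\Phi(s)$, where $G=\sqrt pB$ and $\Phi(s)=p^{-1/2}f(As+a)$. Split $\Phi=\Phi_\le+\Phi_>$ into Hermite degrees at most $\ell$ and above $\ell$ in the variables $w_j$.

Let $\Pi$ project $\mathbb R^p$ onto the span of $\Phi(s_2),\dots,\Phi(s_n)$ and of all vectors $(q(w_j))_{j\le p}$ with $q$ a polynomial of degree at most $\ell$. Then $\Pi\Phi_\le=\Phi_\le$ and $\operatorname{rank}\Pi\le d^{\beta+o(1)}$.

Let $s=s_1$ and $y=s+\tau z$, where $\tau=\varepsilon\log d$ and $z$ is an independent standard Gaussian vector. We give the decoder

$$\mathcal G=(A,\ a,\ s_2,\dots,s_n,\ G\Pi,\ y),$$

which determines $x_2,\dots,x_n$. Since $G(I-\Pi)$ is conditionally independent of $G\Pi$,

$$x_1=G\Pi\Phi(y)-\tau Jz+b+\sqrt v\,\nu.$$

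Here $J=G\nabla\Phi_\le(y)$ is determined by $\mathcal G$, the variance is $v=|(I-\Pi)\Phi_>(s)|^2$, and $\nu\sim\mathcal N[0,I_m]$ is independent of $(\mathcal G,s)$. The remainder is

$$b=G\big[\Phi_\le(s)-\Phi_\le(y)+\tau\nabla\Phi_\le(y)z\big]+G\Pi\big[\Phi_>(s)-\Phi_>(y)\big].$$

We claim that, in probability,

$$|J|_F^2/m\to\mathcal I,\qquad|b|^2/d\to0,\qquad v\to\sigma^2.\tag{9}$$

**Proof of (9).** Restrict to the event $\mathcal A$ that $|z|\le2\sqrt d$ and $|r(s)-1|\le d^{-1/4}$, whose probability tends to one.

In mean square over the weights, $\Phi_\le$ is isometric to the map $r\theta\mapsto(\mu_k(r)\theta^{\otimes k})_{k\le\ell}$. At $r=1+o(1)$, the derivative of this map has squared length $\mathcal I+o(1)$ in each unit tangential direction and $O(1)$ in the radial direction. Thus $\mathrm E_w|\nabla\Phi_\le(y)|_F^2\to\mathcal I$. Chebyshev's inequality, applied over the $p$ bases and then over the $m$ rows of $G$, gives the first limit.

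The second derivative of the same map is bounded uniformly in $d$. So the first bracket in $b$ has mean square $O(\tau^4)$.

Next, let $\omega=1_{\mathcal A}(\Phi_>(s)-\Phi_>(y))$. Define $\omega'$ from an independent copy $(s',z')$ with the same weights. Because $\Pi$ is independent of $(s,z)$, (7) gives

$$\mathrm E|\Pi\omega|^2\le d^{\beta/2+o(1)}\big(\mathrm E\langle\omega,\omega'\rangle^2\big)^{1/2}.$$

Given $(s,z,s',z')$, the inner product is an average of $p$ independent terms. Its variance is $O(1/p)$ in general, and $O(\tau^4/p)$ under the differentiability hypothesis. Its mean is bounded, and on $\mathcal A\cap\mathcal A'$ it equals the mixed second difference of $\kappa_{>\ell}$ along the segments $[s,y]$ and $[s',y']$.

Except with probability $e^{-c\log^2d}$, the inner products of $s,z$ with $s',z'$ are at most $\sqrt d\log d$ in size. Parametrize both segments by $[0,1]$. Up to logarithms, $rr'\rho$ is then $O(d^{-1/2})$, its first derivatives are $O(\tau d^{-1/2})$, and its mixed derivative is $O(\tau^2d^{-1/2})$. The radii have derivatives $O(\tau)$. By (5), the mixed difference is at most $\tau^2d^{-(\ell+1)/2+o(1)}$ in size.

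Since $\beta<\ell+1$, either hypothesis on $p$ now yields $\mathrm E|\Pi\omega|^2\le\delta\tau^2$. Hence $|b|^2=O_P(m\tau^4+\delta m\tau^2)=o_P(d)$.

The same argument with $\omega=1_{\mathcal A}\Phi_>(s)$ gives $|\Pi\Phi_>(s)|\to0$. Also $|\Phi_>(s)|^2\to\sigma^2$ by Chebyshev's inequality. This proves (9).

**Change of measure.** We use an information-density argument of the type used in lossy coding [17]. Let $Q(\cdot\mid\mathcal G)$ be the uniform mixture of the laws

$$\mathcal N[G\Pi\Phi(y),\Sigma],\qquad\Sigma=v'I+\tau^2JJ^\top,\qquad v'\in\{\sigma^2(\tfrac12+j/m):0\le j\le m\}.$$

Consider the component with $v\le v'<v+\sigma^2/m$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\tau^2J^\top J/v'$. By (9),

$$|\Sigma^{-1/2}(b-\tau Jz)|\le|z|+|b|/\sqrt{v'}=(1+o_P(1))\sqrt d.$$

The inner product of this vector with $\sqrt v\,\Sigma^{-1/2}\nu$ is $O_P(\sqrt d)$. Moreover,

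$$v\,\nu^\top\Sigma^{-1}\nu-|\nu|^2\le-\sum_l\frac{\lambda_l}{1+\lambda_l}+O_P(\sqrt d).$$

The mixture weight and the change from $v$ to $v'$ cost $O(\log m)$ in log-likelihood. Therefore the true conditional density $L$ of $x_1$ satisfies

$$\log\frac{L(x_1\mid s,\mathcal G)}{Q(x_1\mid\mathcal G)}\le\frac12\sum_l\left[\log(1+\lambda_l)+\frac1{1+\lambda_l}\right]+o_P(d).$$

Each bracket is at most $\log(e+\lambda_l)$, because $e^u\le1+(e-1)u$ on $[0,1]$. By (9), the average of the $\lambda_l$ is $(1+o_P(1))\tau^2/(\gamma\varepsilon^2)$, which diverges. Concavity then gives

$$\log\frac LQ\le\frac d2\log\frac{\tau^2}{\gamma\varepsilon^2}+o_P(d).\tag{10}$$

Let $\pi_0$ and $\pi_\tau$ be the densities of one coordinate of $s$ and of $y$, and write $s_{(l)},y_{(l)}$ for the coordinates. The density of $s$ given $\mathcal G$ obeys

$$\begin{aligned}\log\pi(s\mid y)&=-\frac d2\log(2\pi\tau^2)-\frac{|z|^2}2+\sum_l\log\frac{\pi_0(s_{(l)})}{\pi_\tau(y_{(l)})}\\&=-\frac d2\log(2\pi e\tau^2)+o_P(d).\end{aligned}\tag{11}$$

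Indeed, each summand tends to zero in probability, by continuity of translation in $L^1$. It is also bounded in $L^2$, because both densities are bounded and have bounded variance. It therefore tends to zero in $L^1$.

Fix $\eta'>0$. By (10) and (11), with probability tending to one,

$$\pi(s\mid y)\,L/Q\le(2\pi e\gamma\varepsilon^2)^{-d/2}e^{\eta'd}.$$

A ball of squared radius $(1-\eta)\gamma\varepsilon^2d$ has volume at most $(2\pi e(1-\eta)\gamma\varepsilon^2)^{d/2}$. Integrate over $s$ in the ball around $\hat s_1$, and then over $x_1\sim Q$. The success probability is at most $o(1)+(1-\eta)^{d/2}e^{\eta'd}$. Taking $\eta'$ small proves (i).

**Signed permutations.** Call sample $i$ a hit for $P$ if $|P\hat s_i-s_i|^2<(1-\eta/2)\gamma\varepsilon^2d$. On the event in (ii), some $P$ has hit fraction at least $\eta/2$.

Reveal the sources of a random half of the samples, and let $\hat P$ maximize the number of hits there. There are $2^dd!=e^{o(n)}$ candidates. Hoeffding's inequality for sampling without replacement shows that, outside an event of vanishing probability, $\hat P$ then has hit fraction at least $\eta/4$ on the other half. By (i), the expected hit fraction on that half tends to zero. This proves (ii). ∎

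### Reduction to Gaussian sensors

Assume (4) from now on. Let $K$ and $K_{>j}$ be the $n\times n$ matrices obtained by evaluating $\kappa$ and $\kappa_{>j}$ on the samples.

**Lemma 1.** *Up to vanishing total variation distance, the columns of $X$ given $S$ are independent $\mathcal N[0,K]$ vectors.*

*Proof.* Given $S,A,a$, the columns are independent Gaussian vectors with covariance $K'=p^{-1}\sum_j\phi_j\phi_j^\top$. Here $\phi_j\in\mathbb R^n$ lists the values of the $j$th basis.

If $f$ is not almost everywhere a polynomial, fix $j>2\beta$. By (5), (6) and diagonal dominance, $K\succeq K_{>j}\succeq cI$, so $\mathrm E_w|K^{-1/2}\phi_1|^4=O(n^2)$. If $f$ is a polynomial, the same moment bound holds on the range of $K$, because each whitened coordinate is a Gaussian polynomial of bounded degree.

Thus $|K^{-1/2}K'K^{-1/2}-I|_F^2=O_P(n^2/p)$ on that range. The Kullback–Leibler divergence between the two conditional laws of $X$ is $O_P(mn^2/p)\to0$. Pinsker's inequality completes the proof. ∎

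We work in this Gaussian model. An *array* $U$ is a matrix whose $n$ rows $U_i$ lie in a Hilbert space, and $\|U\|=|U|_F/\sqrt n$.

Let $\Theta_k$ and $F_k$ have rows $\theta_i^{\otimes k}$ and $\mu_k(r_i)\theta_i^{\otimes k}$, viewed in $\mathcal H=\bigoplus_k(\mathbb R^D)^{\otimes k}$. Put $F=\sum_kF_k$ and $F_{>j}=\sum_{k>j}F_k$, so that $K_{>j}=F_{>j}F_{>j}^\top$. The record of one sensor is $\mathbf x=Fg\in\mathbb R^n$, where $g=(g_k)$ has independent standard Gaussian coordinates.

### Spectral estimate of the sources

Take $m_0$ sensors, where $m/(2\log d)\le m_0\le m$, and let $\hat K$ be the average of $\mathbf x\mathbf x^\top$ over them. Bernstein's inequality gives $\hat K_{ii'}-K_{ii'}\prec\varepsilon/\sqrt d$.

If $\alpha<2$, set $\hat r_i=1$. Otherwise solve $\kappa(\hat r_i,\hat r_i,1)=\hat K_{ii}$ near 1. The derivative there is $\mathrm E[f(\xi)^2(\xi^2-1)]$, which is nonzero under the hypothesis of Theorem 3.

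Following the idea of [11], solve $\kappa(\hat r_i,\hat r_{i'},\hat\rho_{ii'})=\hat K_{ii'}$ near 0 for $i\ne i'$, and set $\hat\rho_{ii}=1$. Since $\kappa(r,r',0)=0$ and $\partial_\rho\kappa(1,1,0)=c_1$, we have $\hat\rho_{ii'}-\rho_{ii'}\prec\varepsilon/\sqrt d$. By (5), the plug-in estimates $\hat K_{>j}$ satisfy

$$|\hat r_i-r_i|+|(\hat K_{>j}-K_{>j})_{ii}|\le\delta\varepsilon,\qquad(\hat K_{>j}-K_{>j})_{ii'}\prec\varepsilon d^{-(j+1)/2}\quad(i\ne i').\tag{12}$$

Take the leading $D$-dimensional eigenspace of $\hat K-\hat K_{>1}$. Multiply it by $\hat\Lambda=\operatorname{diag}(\sqrt d\,\hat r_i/\mu_1(\hat r_i))$, and intersect the result with the vectors of zero mean. Let the columns of $Y$ be a basis of this space with $Y^\top Y=nI$.

**Lemma 2.** *The matrix $Y$ has $d$ columns, and there is an orthogonal $Q$ such that*

$$|YQ-S-E|\le\delta\varepsilon\sqrt n,\qquad E=\sqrt{\frac d{m_0c_1}}\,F_{>1}\Gamma.\tag{13}$$

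*Here $\Gamma$ has $d$ independent standard Gaussian columns and is independent of $S$. Both $Q$ and $\Gamma$ depend only on $S$ and the coefficients of the chosen sensors. If $\alpha<2$, the conclusion also holds without subtracting $\hat K_{>1}$.*

*Proof.* Since $f$ is odd, $K_{>1}=K_{>2}$. Hence $|K_{>1}|\prec1+nd^{-3/2}$, and so $|K_{>1}|\le\delta n/d$. If $\alpha<2$, we even have $|K_{>1}|\le\delta\varepsilon n/d$.

Write the data as $F_1G_1+F_{>1}G_>$. Put $C=G_1G_1^\top/m_0$ and $V=G_1^\top(G_1G_1^\top)^{-1/2}$, and let $V_\perp$ complete $V$ to an orthogonal matrix. Then

$$\hat K=HH^\top+\frac1{m_0}(F_{>1}G_>V_\perp)(F_{>1}G_>V_\perp)^\top,\qquad H=F_1C^{1/2}+\frac{F_{>1}G_>V}{\sqrt{m_0}}.$$

By (8), the second term of $\hat K$ is within $\delta\varepsilon n/d$ of $K_{>1}$ in operator norm. By (12) with $j=2$, so is $\hat K_{>1}$. In both versions of the procedure, the matrix being diagonalized is therefore within $\delta\varepsilon n/d$ of $HH^\top$.

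Let $\bar S=(S,\mathbf 1)$ and $\bar E=\sqrt{d/m_0}\,F_{>1}G_>V/\mu_1$. Standard singular value bounds, $\beta>\alpha$ and the bound on $|K_{>1}|$ give

$$|C-I|\prec\varepsilon,\qquad|\bar E|\prec\varepsilon\sqrt n,\qquad|\bar S^\top\bar S/n-I|+|\bar S^\top\bar E/n|\le\delta\varepsilon.\tag{14}$$

By (6) and (12), $\hat\Lambda HC^{-1/2}=\bar S+\bar E+O(\delta\varepsilon\sqrt n)$ in operator norm. In particular, all $D$ singular values of $H$ have order $\sqrt{n/d}$.

The Davis–Kahan theorem now shows that the computed eigenprojection is within $\delta\varepsilon$ of the projection onto the range of $H$. So the rescaled eigenspace is the column space of a matrix $\bar S+\bar E+O(\delta\varepsilon\sqrt n)$.

Subtract multiples of its last column to center the others. By (14), this changes them by $O(\delta\varepsilon\sqrt n)$ in operator norm. Their Gram matrix is $n(I+O(\delta\varepsilon))$, so symmetric orthonormalization changes them by the same order. Taking $E$ to be the first $d$ columns of $\bar E$ proves (13). ∎

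### Linear ICA

We use a truncated version of the fixed-point map of [2]. Let $\varphi(u)=u^3$ for $|u|\le\log d$, extended so that $\varphi,\varphi',\varphi''$ are $O(\log^3d)$. Put $h_Y(v)=Y^\top\varphi(Yv)/n$.

**Lemma 3.** *From $Y$ one can compute $W$ with $|W|\le1$ and $|W-QP|_F\le\delta\varepsilon\sqrt d$ for some signed permutation $P$.*

*Proof.* We first show that, for some $\delta_1=d^{-c}$,

$$\sup_{|v|=1}\big|h_{YQ}(v)-3v-q_4(v_l^3)_l\big|\le\delta_1\varepsilon.\tag{15}$$

By (13), replacing $YQ$ with $S+E$ costs at most $\delta\varepsilon$. For unit vectors $v,w$, the quantity $w\cdot(h_{S+E}(v)-h_S(v))$ equals

$$\tfrac1n\langle Sw,\varphi(Sv+Ev)-\varphi(Sv)\rangle+\tfrac1n\langle Ew,\varphi(Sv)\rangle$$

up to a uniform error $\prec\varepsilon^2$. Given $S$, this expression has mean $\prec\varepsilon^2$ by Taylor's theorem. Its Lipschitz constant in $\Gamma$ is $\prec\varepsilon\sqrt{|K_{>1}|/n}\le\delta\varepsilon/\sqrt d$. Gaussian concentration on a $1/n$-net of size $e^{O(d\log d)}$ bounds it uniformly by $\delta\varepsilon$.

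On the same net, sub-Gaussian concentration gives $\sup_v|h_S(v)-\mathrm Eh_S(v)|\prec\sqrt{d/n}\le\delta\varepsilon$. Finally, $\mathrm E[(v\cdot s)^3s]=3v+q_4(v_l^3)_l$, and truncation changes this by $e^{-c\log^2d}$. This proves (15).

Set $\zeta=\sqrt{\delta_1}\,\varepsilon$, and consider the unit vectors $u$ with $|h_Y(u)-(3+q_4)u|\le\zeta$. By (15), they include the columns of $Q$. Conversely, for any such $u$, the vector $v=Q^\top u$ satisfies $\sum_lv_l^2(1-v_l^2)^2=O(\zeta^2)$. Its coordinates with $v_l^2\le1/2$ thus have total squared mass $O(\zeta^2)$. Hence $u$ is within $O(\zeta)$ of a column of $Q$, up to sign.

Choose one vector from each of these $d$ separated classes as the columns of $W$. Then lower any singular values above 1 to 1, which does not increase the Frobenius distance to $QP$. ∎

### Proof of Theorem 2

Use all sensors, and omit the subtraction of $\hat K_{>1}$. Since $\alpha<2$, the matrix $\hat\Lambda$ is a multiple of the identity, so $Y$ is the PCA output. By Lemmas 2 and 3,

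$$\|YW-(S+E)P\|\le\delta\varepsilon\sqrt d.$$

Chebyshev's inequality over the $d$ columns of $\Gamma$ gives $\|E\|^2/(d\varepsilon^2)\to\sum_{k>1}c_k/c_1=\gamma(1)$. Thus $\mathcal E\le(\gamma(1)+o_P(1))\varepsilon^2$.

By (14), $S^\top(S+E)/n$ tends to $I$ in operator norm, so the identity is the best signed permutation for matching $S+E$ to $S$. This gives the reverse inequality. ∎

### Learning rule

The rule is a one-step correction of an initial estimate, in the classical sense [18], with an additional term that fixes the coordinates.

Let $\mathcal K=\{k<\beta:c_k>0\}$, and now let $\ell=\max\mathcal K$. Put $\mathcal I=\sum_{k\in\mathcal K}kc_k$ and $\sigma^2=\sum_{k>\ell}c_k$. Since $\beta$ is not an odd integer, $\gamma(\beta)=\sigma^2/\mathcal I$. Set $D_k=\binom Dk$ and $\lambda_k=\sqrt{n/D_k}$.

The operation $\operatorname{clip}_\lambda$ lowers all singular values above $\lambda$ to $\lambda$. It is the Frobenius projection onto the operator-norm ball of radius $\lambda$, and it preserves row and column spaces.

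Divide the sensors into groups 1, 2 and 3 of size $m_0=\lfloor m/\log d\rfloor$, and group 4 of size $m_*=m-3m_0$.

1. **Initial estimates.** Compute $Y$ from group 1, and compute $Y'$, $\hat r_i$ and $\hat K_{>\ell}$ from group 2. Put $\tilde Y=YY^\top Y'/n$. Define $t_i=(\tilde Y_i,1)/(\sqrt d\,\hat r_i)$ and $t'_i=(Y'_i,1)/(\sqrt d\,\hat r_i)$, each shortened to length 2 if it is longer.

2. **Polynomial spaces.** Let $\Psi_k$, $\Psi'_k$ and $\Theta'_k$ have rows $\mu_k(\hat r_i)t_i^{\otimes k}$, $\mu_k(\hat r_i)t_i'^{\otimes k}$ and $t_i'^{\otimes k}$. For $0\le j\le\ell$, let $\Pi_j$ project $\mathbb R^n$ onto the span of the columns of $\Theta'_k$ and $\Psi'_k$ with $0\le k\le j$. Put $\Pi=\Pi_\ell$.

3. **Coefficients.** Put $\hat\Theta_0=\mathbf 1$ and $\hat\Theta_k=\operatorname{clip}_{\lambda_k}((I-\Pi_{k-1})\Theta'_k)$. For a sensor record $\mathbf x$, put $\hat g_k(\mathbf x)=\lambda_k^{-2}\hat\Theta_k^\top\mathbf x$.

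4. **Residuals.** Put $\Delta_k=\operatorname{clip}_{b_k}((I-\Pi)\Psi_k)$, where $b_k=\delta_2^{-1/2}\varepsilon\lambda_k$ and $\delta_2$ is the deterministic quantity in (20) below. Define
$$\chi(\mathbf x)=(I-\Pi)\mathbf x-\sum_{k\in\mathcal K}\Delta_k\hat g_k(\mathbf x)/\mu_k.$$

5. **Slopes.** Let $\psi_{k-1,i}$ be row $i$ of $\hat\Theta_{k-1}$, shortened to length 2 if it is longer. For $k\in\mathcal K$, contract tensors to define $L^0_{k,i}\mathbf x=k\,\hat g_k(\mathbf x)(\psi_{k-1,i},\cdot)\in\mathbb R^D$. Form the second-moment matrix of this vector over group 3, and let $P_{k,i}$ project onto its eigenvectors with eigenvalue above $8k^2c_k$. Put $L_{k,i}=(I-P_{k,i})L^0_{k,i}$.

6. **Correction.** With $\mathbf 1_i$ the $i$th coordinate vector of $\mathbb R^n$, define arrays $u_k$ and $\hat\theta$ by
$$u_{k,i}=\frac1{m_*}\sum_{\mathbf x\in\text{group 4}}\chi_i(\mathbf x)\,L_{k,i}\mathbf x-L_{k,i}\hat K_{>\ell}(I-\Pi)\mathbf 1_i,\tag{16}$$
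$$\hat\theta=t+\frac1{\mathcal I}\sum_{k\in\mathcal K}\left(u_k+\frac{kc_k}{\ell c_\ell}\,\Pi_{\ell+1-k}\,u_\ell\right).\tag{17}$$

7. **Output.** Let row $i$ of $U$ consist of the first $d$ coordinates of $\sqrt d\,\hat r_i\hat\theta_i$. Return $UW$, where $W$ is obtained by applying Lemma 3 to $Y'$.

### Proof of Theorem 3

For arrays, write $V\approx V'$ if $\|V-V'\|\le\delta$, and $V\simeq V'$ if $\|V-V'\|\le\delta\varepsilon$. The symbol $\odot$ denotes the row-wise tensor product.

Steps 1–6 commute with rotations of the first $d$ coordinates. We may therefore take the matrix $Q$ of group 2 to be the identity. Lemma 2 and (14) then give $t\simeq\theta+e$ and $t'\simeq\theta+e'$, where

$$e^{>j}=(m_0c_1)^{-1/2}(F_{>j}\Gamma,\,0),\qquad e=e^{>1}.$$

Here $\Gamma$ comes from group 1, and $e'$ is defined likewise from group 2. The projections $\Pi_j$ and the maps $L_{k,i}$ depend only on $S$ and groups 2 and 3, so they are independent of $\Gamma$. Gaussian tail bounds give

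$$|e_i|\prec\varepsilon,\qquad e_i\cdot\theta_{i'}\prec\varepsilon/\sqrt d\ \ (\text{all }i,i'),\qquad e_i\cdot e_{i'}\prec\varepsilon^2/\sqrt d\ \ (i\ne i').$$

Let $\mathrm{Sym}_k$ project $\mathcal H$ onto the symmetric tensors of order $k$. Define the slope $J_{k,i}:\mathcal H\to\mathbb R^D$ by $J_{k,i}g=k\mu_k(\mathrm{Sym}_kg)(\theta_i^{\otimes(k-1)},\cdot)$. Then

$$J_{k,i}J_{k,i}^\top=c_k\big(kI+k(k-1)\theta_i\theta_i^\top\big),\qquad J_{k,i}J_{k',i}^\top=0\quad(k\ne k').\tag{18}$$

Let $Z_k$ and $Z'_k$ have rows $J_{k,i}^\top e_i$ and $J_{k,i}^\top e'_i$. Tensor powers are Lipschitz on the ball of radius 2. So Taylor's theorem, (6) and (12) give $\Psi_k\simeq F_k+Z_k$ and $\Psi'_k\simeq F_k+Z'_k$ for $1\le k\le\ell$.

**The projections separate degrees.** For $j\le\ell$, we have two facts.

(a) If $k\le j$, then $\Pi_j\Theta_k\approx\Theta_k$. This holds because $\Theta_k\approx\Theta'_k$.

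(b) If an array $V$ has $|V_i|\prec1$ and $\langle V_i,V_{i'}\rangle\prec d^{-(j+1)/2}$ for $i\ne i'$, then $\Pi_jV\approx0$. Indeed, $\operatorname{rank}\Pi_j=O(d^j)$, so (7) gives $\|\Pi_jV\|^2\prec(d^j/n+1/d)^{1/2}$.

For $0\le q<j$, these facts and (6) give $\Pi_j(\Theta_q\odot F_{>1})\approx\Theta_q\odot(F_{>1}-F_{>j-q})$. Contracting the last factor with the independent Gaussian matrix $\Gamma/\sqrt{m_0c_1}$ multiplies the expected squared error by $d/(m_0c_1)\prec\varepsilon^2$. We take first $q=0$, and then $(q,j)=(k-1,\ell)$, to obtain

$$\Pi_je\simeq e-e^{>j},\qquad(I-\Pi)Z_k\simeq\big(J_{k,i}^\top e_i^{>\ell+1-k}\big)_i.\tag{19}$$

**The coefficients.** Write $\hat g_k(Fg)=M_kg$, where $M_k=\lambda_k^{-2}\hat\Theta_k^\top F$. We claim that, for some $\delta_2=d^{-c}$ and all $1\le k\le\ell$,

$$\hat\Theta_k\approx\Theta_k,\qquad|M_k-\mu_k\mathrm{Sym}_k|_F\le\delta_2\sqrt{D_k}.\tag{20}$$

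Since the sources are bounded, the entries of $\theta_i^{\otimes k}$ with repeated indices have total squared mass $O(1/d)$. In an orthonormal basis of symmetric tensors, the remaining coordinates are the $D_k$ products of $k$ distinct coordinates of $(s_i,1)$, multiplied by $(1+O(\delta))/\sqrt{D_k}$.

These products are bounded orthonormal random variables. Their empirical Gram matrix thus differs from $I$ by $O(D_k^2/n)$ in expected squared Frobenius norm. Taking the polar factor gives $\Theta_k\approx\lambda_kO_k$, where $O_k^\top O_k$ projects onto the symmetric tensors that vanish on repeated indices.

By (b), $(I-\Pi_{k-1})\Theta'_k\approx\Theta_k$. Clipping cannot increase the distance to $\lambda_kO_k$, so $\hat\Theta_k\approx\Theta_k$.

Next, $\hat\Theta_k=(\Pi_k-\Pi_{k-1})\hat\Theta_k$, while (a) and (b) give $(\Pi_k-\Pi_{k-1})F\approx\mu_k\lambda_kO_k$. Since $|\hat\Theta_k|\le\lambda_k$ and $|O_k|\le1$,

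$$|M_k-\mu_kO_k^\top O_k|_F\le\delta\sqrt n/\lambda_k=\delta\sqrt{D_k}.$$

Finally, $\mathrm{Sym}_k-O_k^\top O_k$ is a projection of rank $O(D_k/d)$. This proves (20).

**The residuals.** Write $\chi(Fg)=Rg$. The Gram matrix of $Z_k$ has entries

$$c_k\big[k\rho_{ii'}^{k-1}e_i\cdot e_{i'}+k(k-1)\rho_{ii'}^{k-2}(e_i\cdot\theta_{i'})(e_{i'}\cdot\theta_i)\big].$$

They are $\prec\varepsilon^2$ on the diagonal and $\prec\varepsilon^2d^{-k/2}$ off it. Hence $|Z_kZ_k^\top|_F^2\prec\varepsilon^4n\lambda_k^2$, and

$$\|Z_k-\operatorname{clip}_{b_k/2}Z_k\|^2\le\frac{4|Z_kZ_k^\top|_F^2}{nb_k^2}\prec\delta_2\varepsilon^2.$$

The same holds for $Z'_k$. Since $(I-\Pi)\Psi'_k=0$, we have $(I-\Pi)\Psi_k\simeq(I-\Pi)(Z_k-Z'_k)$. This array is therefore within $\delta\varepsilon$ of one with operator norm at most $b_k$. It follows that $\Delta_k\simeq(I-\Pi)\Psi_k$.

The rows of $\Delta_k$ are symmetric tensors, so (20) gives

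$$\|\Delta_kM_k/\mu_k-\Delta_k\|\lesssim b_k\delta_2\sqrt{D_k/n}=\sqrt{\delta_2}\,\varepsilon.$$

For $k\le\ell$ outside $\mathcal K$, we have $F_k\simeq\Psi'_k$ and thus $(I-\Pi)F_k\simeq0$. Combining these estimates with (19), we obtain

$$R\simeq(I-\Pi)F_{>\ell}-\sum_{k\in\mathcal K}\big(J_{k,i}^\top e_i^{>\ell+1-k}\big)_i.\tag{21}$$

In particular, $R\approx F_{>\ell}$ by (b).

**The slopes.** Put $\hat J_{k,i}=L_{k,i}F$. We regard $\hat J_k$ and $J_k$ as arrays whose rows carry the Frobenius norm. We claim that

$$\|\hat J_k-J_k\|\le\delta\sqrt d,\qquad|\hat J_{k,i}|\le4k\sqrt{c_k},\qquad|L_{k,i}|\le2k/\lambda_k.\tag{22}$$

The last bound follows from $|\hat\Theta_k|\le\lambda_k$.

For the first bound, consider $\hat J^0_{k,i}=L^0_{k,i}F$. The array $\psi_{k-1}$ has operator norm at most $\lambda_{k-1}$. Hence the error in (20) contributes at most $k\lambda_{k-1}\delta_2\sqrt{D_k/n}\lesssim\delta_2\sqrt d$ to $\|\hat J^0_k-J_k\|$. Replacing $\psi_{k-1}$ by $\Theta_{k-1}$ contributes at most $k\sqrt{c_kD}\,\|\psi_{k-1}-\Theta_{k-1}\|\le\delta\sqrt d$.

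Because $m_0/D$ grows polynomially, the matrix estimated from group 3 lies between one half and twice $\hat J^0_{k,i}\hat J^{0\top}_{k,i}$, for all $i$. This gives the second bound in (22).

It also shows that a unit vector $w$ in the range of $P_{k,i}$ has $|\hat J^{0\top}_{k,i}w|\ge2k\sqrt{c_k}$, whereas $|J_{k,i}^\top w|\le k\sqrt{c_k}$ by (18). So $|P_{k,i}J_{k,i}|_F\le|P_{k,i}(\hat J^0_{k,i}-J_{k,i})|_F$. Removing these directions therefore does not increase the error, which proves (22).

**The mean of the correction.** Condition on $S$ and the coefficients of groups 1–3. Write $u_k=\bar u_k+\Xi_k$, where $\bar u_k$ is the conditional mean. The sum over group 4 in (16) has mean $\hat J_{k,i}R_i$. By (21) and (22),

$$\bar u_k\simeq\Big(L_{k,i}(K_{>\ell}-\hat K_{>\ell})(I-\Pi)\mathbf 1_i-\sum_{k'\in\mathcal K}\hat J_{k,i}J_{k',i}^\top e_i^{>\ell+1-k'}\Big)_i.$$

By (12), the first term has norm at most

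$$\frac{2k}{\lambda_k\sqrt n}|K_{>\ell}-\hat K_{>\ell}|_F\prec\varepsilon\big(d^{-1/2}+\sqrt{d^\ell/n}\big)\le\delta\varepsilon.$$

Given $S$ and groups 2 and 3, each $e_i^{>j}$ is a centered Gaussian vector whose covariance has norm $\prec\varepsilon^2/d$. So replacing $\hat J_k$ by $J_k$ in the second term has expected squared cost $\prec(\varepsilon^2/d)\|\hat J_k-J_k\|^2\le\delta\varepsilon^2$. Equation (18) and $\theta_i\cdot e_i^{>j}\prec\varepsilon/\sqrt d$ now give

$$\bar u_k\simeq-kc_k\,e^{>\ell+1-k}.\tag{23}$$

Thus degree $k$ detects only part of the initial error, but the highest degree detects all of it: $\bar u_\ell\simeq-\ell c_\ell e$. By (19), the second term in the bracket of (17) supplies exactly the missing part. The conditional mean of each bracket is then $\simeq-kc_ke$, and these terms cancel the error $e$ in $t$.

**The fluctuation.** A Gaussian quadratic form $g^\top Cg$ has variance at most $2|C|_F^2$. Hence, conditionally,

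$$\mathrm E\|\Pi_j\Xi_\ell\|^2\le\frac2{m_*}\|\Pi_j(\hat J_\ell\odot R)\|^2.$$

By (22), $d^{-1/2}\hat J_\ell\odot R\approx d^{-1/2}\hat J_\ell\odot F_{>\ell}$, and the latter array satisfies the hypothesis of (b). So $\Pi_j\Xi_\ell\simeq0$. With $\Xi=\sum_{k\in\mathcal K}\Xi_k$, we conclude that

$$\hat\theta\simeq\theta+\Xi/\mathcal I.$$

Put $\hat J=\sum_{k\in\mathcal K}\hat J_k$ and $J=\sum_{k\in\mathcal K}J_k$. The vector $(\hat J_ig)\langle R_i,g\rangle$ has total variance $|\hat J_i|_F^2|R_i|^2+|\hat J_iR_i|^2$, and the second term averages to $O(1)$ over $i$. Moreover, $\|\hat J\odot R-J\odot F_{>\ell}\|\le\delta\sqrt d$. By (18), $|J_i|_F^2=\mathcal Id+O(1)$, and $|F_{>\ell,i}|^2\to\sigma^2$ uniformly in $i$. Therefore

$$\mathrm E\|\Xi\|^2=(\mathcal I\sigma^2+o_P(1))\,\varepsilon^2.$$

Thus $\Omega=\|\Xi\|^2/(\mathcal I\varepsilon)^2$ has conditional mean $\gamma(\beta)+o_P(1)$.

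**Conclusion.** We have $UW-SP=(U-S)W+S(W-P)$. Lemma 3 and (12) then give

$$\sqrt{\mathcal E}/\varepsilon\le(1+o_P(1))\sqrt\Omega+o_P(1).$$

By Theorem 1(ii) and Lemma 1, $\mathcal E/\varepsilon^2\ge\gamma(\beta)-o_P(1)$, and so $\Omega\ge\gamma(\beta)-o_P(1)$. A nonnegative variable with this lower bound and with conditional mean $\gamma(\beta)+o_P(1)$ converges to $\gamma(\beta)$ in probability. Hence $\mathcal E/\varepsilon^2\to\gamma(\beta)$ in probability, and Lemma 1 transfers the conclusion to model (1). ∎
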